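# On the spectra of spherically quasi-convex quadratic functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which lists $\lambda_1\le\dots\le\lambda_n$ are the eigenvalues of a quadratic function that is spherically quasi-convex on the part of the sphere inside a given subdual cone. A list occurs for every subdual cone if and only if $\lambda_2$ is at least its arithmetic mean. In that case one Householder reflection brings any symmetric matrix with these eigenvalues into a suitable position. For $n\ge4$, the orthant is the only self-dual cone that admits no other list. The proof yields a Jung theorem for elliptic cones and extends the theorem of Suleĭmanova and Fiedler to all self-dual cones. We also determine the admissible lists for products of Lorentz cones and, up to an absolute constant, for the positive semidefinite cone.

**Keywords:** sphere, spherical quasi-convexity, inverse eigenvalue problem, self-dual cone, KKM lemma.

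## 1 Introduction

Let $\mathcal K\subset\mathbb R^n$ be a proper subdual cone and let $A$ be a symmetric matrix with eigenvalues $\lambda_1\le\dots\le\lambda_n$. Ferreira, Németh and Xiao [4] studied when $q_A(x)=\langle Ax,x\rangle$ is spherically quasi-convex on $\mathbb S^{n-1}\cap\operatorname{int}\mathcal K$. This depends both on the eigenvalues and on the position of the eigenvectors relative to $\mathcal K$. We consider the inverse problem: *for which eigenvalues does a suitable position exist, and how does the answer depend on the cone?*

Some sufficient conditions are known. On the orthant, [4, Example 3] realizes the lists with
$$\lambda_n-\lambda_2\le\frac{\lambda_2-\lambda_1}{n(n-2)},\tag{1}$$
and [4, Example 2] treats lists with $\lambda_2=\dots=\lambda_{n-1}$. The sequel [5] gives conditions of a similar kind on subdual cones, with constants that depend on the position of the eigenvectors.

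Our main result is that the single inequality
$$\lambda_2\ge\frac{\lambda_1+\dots+\lambda_n}{n}\tag{2}$$
is necessary on the orthant and sufficient on **every** proper subdual cone. Moreover, if $A$ satisfies (2), then $q_{HAH}$ is spherically quasi-convex for some Householder matrix $H$. For $n\ge4$, every self-dual cone other than a rotated orthant admits a list that violates (2).

Two classical theorems are closely related. Suleĭmanova [10] stated that a real list with exactly one positive entry and nonnegative sum is the spectrum of a nonnegative matrix, and Fiedler [6] showed that the matrix can be taken symmetric. The sufficiency of (2) on the orthant, without the statement about reflections, can be deduced from Fiedler's theorem. His proof is an induction on coordinates, which a general cone does not have. The other is Jung's theorem on the sphere [2], by which a set of diameter $\pi/2$ lies in a cap of radius $\arccos(1/\sqrt n)$. It deals with arbitrary subdual cones, but it encloses them only in circular ones. We obtain a common extension of these two statements by combining an inequality of Selberg with the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma. As far as we know, this extension is new.

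Section 2 fixes the notation and collects the tools. Section 3 proves the covering theorem for elliptic cones. Section 4 applies it to quadratic functions, and Sections 4.1–4.3 treat the orthant, products of Lorentz cones and the positive semidefinite cone. Section 5 lists what remains open.

## 2 Basic results

We write $e^j$ for the canonical unit vectors and $\|M\|$ for the spectral norm of a matrix. The relation $M\preceq N$ means that $N-M$ is positive semidefinite. Two sets are *congruent* if an orthogonal matrix maps one onto the other. For distinct unit vectors $v,w$, the Householder matrix
$$H_{v,w}:=I-2\,\frac{(v-w)(v-w)^\top}{\|v-w\|^2}$$
exchanges $v$ and $w$ and depends continuously on them.

Let $\mathcal K$ be a closed convex cone with dual $\mathcal K^*=\{y:\langle x,y\rangle\ge0\text{ for all }x\in\mathcal K\}$. It is *subdual* if $\mathcal K\subset\mathcal K^*$, *self-dual* if $\mathcal K=\mathcal K^*$, and *proper* if it is pointed and has interior points. Subdual cones are pointed, and self-dual cones are proper.

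We use the KKM lemma in the form given by Fan [3].

**Theorem 1.** *Let $\mathcal D\subset\mathbb R^n$ be nonempty and let $F(u)\subset\mathbb R^n$ be compact for each $u\in\mathcal D$. If $\operatorname{conv}\{u^1,\dots,u^m\}\subset\bigcup_jF(u^j)$ for every finite subset $\{u^1,\dots,u^m\}$ of $\mathcal D$, then $\bigcap_{u\in\mathcal D}F(u)\ne\emptyset$.*

The next lemma is a case of Selberg's inequality; see [1].

**Lemma 1.** *Let $y^1,\dots,y^m$ be nonzero vectors with pairwise nonnegative inner products, and set*
$$v:=\sum_jy^j,\qquad M:=\sum_j\frac{y^j(y^j)^\top}{\langle v,y^j\rangle}.$$
*Then $Mv=v$ and $M\preceq I$.*

*Proof.* We have $\langle v,y^j\rangle\ge\|y^j\|^2>0$, so $M$ is well defined, and clearly $Mv=v$. Given $x$, put $\xi_j=\langle x,y^j\rangle/\langle v,y^j\rangle$. Expanding the squares gives
$$\|x\|^2-\langle Mx,x\rangle=\Big\|x-\sum_j\xi_jy^j\Big\|^2+\frac12\sum_{j,k}\langle y^j,y^k\rangle(\xi_j-\xi_k)^2\ge0.\qquad\square$$

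For a unit vector $v$ and a positive semidefinite matrix $B$, define the closed convex cone
$$\mathcal E(v,B):=\{x\in\mathbb R^n:\langle Bx,x\rangle^{1/2}\le\langle v,x\rangle\}.$$

**Definition 1.** A *shape* is a vector $a\in\mathbb R^{n-1}$ with $a_1\ge\dots\ge a_{n-1}\ge0$. We call $\mathcal E(v,B)$ an *elliptic cone of shape $a$* if $Bv=0$ and the eigenvalues of $B$ on $v^\perp$ are $a_1,\dots,a_{n-1}$. We denote by $\Sigma(\mathcal K)$ the set of shapes of the elliptic cones that contain $\mathcal K$.

Elliptic cones of the same shape are congruent.

Now let $\mathcal K$ be proper and subdual, and put $\mathcal C=\mathbb S^{n-1}\cap\operatorname{int}\mathcal K$. The function $q_A:\mathcal C\to\mathbb R$ is *spherically quasi-convex* if it is quasi-convex along each minimal geodesic segment in $\mathcal C$. These segments are the radial projections of the line segments in $\operatorname{int}\mathcal K$. Hence the property is equivalent to the quasi-convexity of $\varphi_A(x)=\langle Ax,x\rangle/\|x\|^2$ on $\operatorname{int}\mathcal K$; see [4, Theorem 2].

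Multiples of the identity give constant functions. To exclude them, *a list will always mean $\lambda_1\le\dots\le\lambda_n$ with $\lambda_1<\lambda_n$ and $n\ge3$.*

**Definition 2.** A list $\lambda$ is *realizable on $\mathcal K$* if it is the spectrum of a symmetric matrix $A$ for which $q_A$ is spherically quasi-convex on $\mathcal C$.

If $\lambda_1<\lambda_2$, define the shape $a(\lambda)$ by
$$a_i(\lambda):=\frac{\lambda_{n+1-i}-\lambda_2}{\lambda_2-\lambda_1},\qquad i=1,\dots,n-1.$$
The symmetric matrices with spectrum $\lambda$ are then exactly the matrices
$$A=\lambda_2I+(\lambda_2-\lambda_1)(B-vv^\top),\tag{3}$$
where $\mathcal E(v,B)$ is an elliptic cone of shape $a(\lambda)$.

The following criterion is only a tool for us. Its sufficiency part follows the proof of [4, Theorem 3], and its necessity part is a short form of the arguments in [5, Lemmas 4 and 5, Proposition 4].

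**Lemma 2.** *Let the symmetric matrix $A$ have the list $\lambda$ as its spectrum. Then $q_A$ is spherically quasi-convex on $\mathcal C$ if and only if $\lambda_1<\lambda_2$ and, in the notation of (3), $\mathcal K\subset\mathcal E(v,B)$ or $\mathcal K\subset\mathcal E(-v,B)$. Consequently, $\lambda$ is realizable on $\mathcal K$ if and only if $\lambda_1<\lambda_2$ and $a(\lambda)\in\Sigma(\mathcal K)$.*

*Proof.* Let $v=v^1,v^2,\dots,v^n$ be orthonormal eigenvectors for $\lambda_1,\dots,\lambda_n$.

Assume that $\lambda_1<\lambda_2$ and, after changing the sign of $v$ if necessary, that $\mathcal K\subset\mathcal E(v,B)$. By (3), $\varphi_A\le\lambda_2$ on $\operatorname{int}\mathcal K$. So the sublevel set $[\varphi_A\le c]$ equals $\operatorname{int}\mathcal K$ for $c\ge\lambda_2$, and it is empty for $c<\lambda_1$. For $\lambda_1\le c<\lambda_2$ it is the convex set
$$\Big\{x\in\operatorname{int}\mathcal K:\Big(\sum_{i\ge2}(\lambda_i-c)\langle v^i,x\rangle^2\Big)^{1/2}\le\sqrt{c-\lambda_1}\,\langle v,x\rangle\Big\}.$$
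Thus $\varphi_A$ is quasi-convex.

Conversely, assume that $\varphi_A$ is quasi-convex. Suppose that $c:=q_A(x)>\lambda_2$ for some $x\in\mathcal C$. Choose a nonzero $y\in\operatorname{span}\{v^1,v^2\}$ orthogonal to $(A-cI)x$. For $t\neq0$,
$$\langle(A-cI)(x\pm ty),x\pm ty\rangle=t^2\langle(A-cI)y,y\rangle<0.$$
Hence $\varphi_A(x\pm ty)<\varphi_A(x)$ for small $t>0$, a contradiction. So $q_A\le\lambda_2$ on $\mathcal C$. If $\lambda_1=\lambda_2$, this would force $A=\lambda_1I$. Therefore $\lambda_1<\lambda_2$, and (3) gives $\langle Bx,x\rangle\le\langle v,x\rangle^2$ on $\mathcal K$.

If some $x\in\mathcal C$ were orthogonal to $v$, then $q_A(x)>\lambda_1$, and for small $t>0$ we would have
$$\varphi_A(x\pm tv)=\frac{q_A(x)+t^2\lambda_1}{1+t^2}<\varphi_A(x),$$
again a contradiction. So $\langle v,\cdot\rangle$ has constant sign on $\mathcal C$. $\square$

## 3 Elliptic cones containing a subdual cone

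*In this section $\mathcal K\ne\{0\}$ is a closed convex subdual cone in $\mathbb R^n$, $n\ge1$, possibly without interior points.* Let $\mathcal M(\mathcal K)$ be the set of pairs $(v,M)$ such that $v\in\mathcal K\cap\mathbb S^{n-1}$, the matrix $M$ is a finite sum of terms $uu^\top$ with $u\in\mathcal K$, and
$$Mv=v,\qquad M\preceq I.$$
By Carathéodory's theorem $n(n+1)/2$ terms suffice, and each has $\|u\|\le1$. Hence $\mathcal M(\mathcal K)$ is compact.

In the next theorem the matrix $B$ may depend on the axis $v$ in any continuous way. Each application will use a different dependence.

**Theorem 2.** *Let $v\mapsto B(v)$ be a continuous map from $\mathcal K\cap\mathbb S^{n-1}$ to the positive semidefinite matrices such that*
$$\operatorname{tr}(B(v)M)\le1\qquad\text{for all }(v,M)\in\mathcal M(\mathcal K).\tag{4}$$
*Then $\mathcal K\subset\mathcal E(v,B(v))$ for some $v\in\mathcal K\cap\mathbb S^{n-1}$. Condition (4) holds whenever $\operatorname{tr}B(v)\le1$ for all $v$.*

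*Proof.* Since $\mathcal K$ is closed and pointed, there is a vector $e$ with $\langle e,x\rangle>0$ on $\mathcal K\setminus\{0\}$. The set $\mathcal D=\{x\in\mathcal K:\langle e,x\rangle=1\}$ is compact and convex. Write $\hat x=x/\|x\|$ and, for $u\in\mathcal D$, define the compact set
$$F(u):=\{x\in\mathcal D:\langle B(\hat x)u,u\rangle\le\langle\hat x,u\rangle^2\}.$$

Suppose that a convex combination $x$ of $u^1,\dots,u^m\in\mathcal D$ lies in none of the sets $F(u^j)$, and put $v=\hat x$. After discarding the zero coefficients, we have $v=\sum_jy^j$, where $y^j$ is a positive multiple of $u^j$. By homogeneity,
$$\langle B(v)y^j,y^j\rangle>\langle v,y^j\rangle^2\qquad\text{for all }j.$$
Since $\mathcal K$ is subdual, Lemma 1 applies, and its matrix $M$ satisfies $(v,M)\in\mathcal M(\mathcal K)$. But
$$\operatorname{tr}(B(v)M)=\sum_j\frac{\langle B(v)y^j,y^j\rangle}{\langle v,y^j\rangle}>\sum_j\langle v,y^j\rangle=1,$$
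contrary to (4).

Theorem 1 therefore gives a point $x$ common to all the sets $F(u)$. For $v=\hat x$ and every $u\in\mathcal K$ we have $\langle B(v)u,u\rangle\le\langle v,u\rangle^2$, and $\langle v,u\rangle\ge0$ by subduality. Thus $\mathcal K\subset\mathcal E(v,B(v))$. The last assertion follows from $M\preceq I$. $\square$

**Corollary 1.** *Let $w$ be a unit vector and let $B\succeq0$ satisfy $\operatorname{tr}B\le1$. There is a Householder matrix $H$ such that $H\mathcal K\subset\mathcal E(w,B)$ or $H\mathcal K\subset\mathcal E(-w,B)$.*

*Proof.* As $\mathcal K$ is pointed, we may change the sign of $w$ so that $w\notin\mathcal K$. Then $B(v):=H_{v,w}BH_{v,w}$ is continuous on $\mathcal K\cap\mathbb S^{n-1}$ and has trace at most one. Take $v$ from Theorem 2 and put $H=H_{v,w}$. Then $\mathcal K\subset\mathcal E(Hw,HBH)=H\mathcal E(w,B)$. $\square$

**Corollary 2.** *An elliptic cone of shape $a$ contains a congruent copy of every subset of $\mathbb S^{n-1}$ of intrinsic diameter at most $\pi/2$ if and only if $\sum_ia_i\le1$. In particular,*
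$$\Sigma(\mathbb R^n_+)=\Big\{a:\sum_ia_i\le1\Big\}\subset\Sigma(\mathcal K).$$

*Proof.* The closed convex cone generated by such a subset is subdual, so Corollary 1 gives sufficiency. If $\mathcal E(v,B)$ contains an orthonormal basis $u^1,\dots,u^n$, then
$$\operatorname{tr}B=\sum_j\langle Bu^j,u^j\rangle\le\sum_j\langle v,u^j\rangle^2=1.\qquad\square$$

The case $a_1=\dots=a_{n-1}=1/(n-1)$ is Jung's theorem for the diameter $\pi/2$. The next consequence contains the theorem of Fiedler quoted in the introduction.

**Corollary 3.** *Let $\mathcal K$ be self-dual, and let $L$ be a symmetric matrix with eigenvalues $\mu_1,\dots,\mu_n$, where $\mu_1>0$ and $\mu_1\ge|\mu_2|+\dots+|\mu_n|$. Then $HLH$ maps $\mathcal K$ into itself for some Householder matrix $H$. In particular, one Householder similarity makes $L$ entrywise nonnegative.*

*Proof.* Let $w^1,\dots,w^n$ be corresponding orthonormal eigenvectors. Apply Corollary 1 with $w=w^1$ and $B=\mu_1^{-1}\sum_{i\ge2}|\mu_i|w^i(w^i)^\top$. For $x,y\in H\mathcal K$, the Cauchy–Schwarz inequality gives
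$$\langle Lx,y\rangle\ge\mu_1\big(\langle w,x\rangle\langle w,y\rangle-\langle Bx,x\rangle^{1/2}\langle By,y\rangle^{1/2}\big)\ge0.$$
Hence $HLH\mathcal K\subset\mathcal K^*=\mathcal K$. $\square$

## 4 Spectra of spherically quasi-convex quadratic functions

We can now prove the main result.

**Theorem 3.** *For a list $\lambda$ the following statements are equivalent:*

(a) *$\lambda_1+\dots+\lambda_n\le n\lambda_2$;*

(b) *$\lambda$ is realizable on $\mathbb R^n_+$;*

(c) *$\lambda$ is realizable on every proper subdual cone in $\mathbb R^n$;*

(d) *for every proper subdual cone $\mathcal K\subset\mathbb R^n$ and every symmetric $A$ with spectrum $\lambda$, there is a Householder matrix $H$ such that $q_{HAH}$ is spherically quasi-convex on $\mathbb S^{n-1}\cap\operatorname{int}\mathcal K$.*

*Proof.* Statement (a) can be written as $\sum_{i\ge2}(\lambda_i-\lambda_2)\le\lambda_2-\lambda_1$. Since $\lambda_1<\lambda_n$, it holds if and only if $\lambda_1<\lambda_2$ and $\sum_ia_i(\lambda)\le1$. Thus (b) implies (a), by Lemma 2 and Corollary 2. The implications (d)$\Rightarrow$(c)$\Rightarrow$(b) are immediate.

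Assume (a) and write $A$ as in (3), so that $\operatorname{tr}B\le1$. By Corollary 1, there is a Householder matrix $H$ such that $\mathcal K\subset\mathcal E(\pm Hv,HBH)$ for one of the two signs. Lemma 2, applied to $HAH$, gives (d). $\square$

On self-dual cones there is also a universal necessary condition.

**Proposition 1.** *If $\mathcal K$ is self-dual and $a\in\Sigma(\mathcal K)$, then $a_1\le1$. Hence every list realizable on $\mathcal K$ satisfies $\lambda_2\ge(\lambda_1+\lambda_n)/2$.*

*Proof.* Let $\mathcal E(v,B)\supset\mathcal K$ have shape $a$, and let $z\perp v$ be a unit eigenvector of $B$ for $a_1$. For $x\in\mathcal K$ we have $\sqrt{a_1}\,|\langle z,x\rangle|\le\langle v,x\rangle$. So both vectors $v\pm\sqrt{a_1}\,z$ lie in $\mathcal K^*=\mathcal K$, and their inner product $1-a_1$ is nonnegative. $\square$

### 4.1 A characterization of the positive orthant

By Theorem 3, no subdual cone admits fewer lists than the orthant. We now show that the orthant is the only extremal self-dual cone.

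**Theorem 4.** *Let $n\ge3$ and let $\mathcal K\subset\mathbb R^n$ be a self-dual cone that is not congruent to $\mathbb R^n_+$. There is $\eta\in(0,1]$ such that $\Sigma(\mathcal K)$ contains every shape with*
$$a_1+\dots+a_{n-1}\le1+\eta a_2.$$

*Proof.* The cone $\mathcal K$ is generated by its extreme rays and spans $\mathbb R^n$. If these rays were pairwise orthogonal, $\mathcal K$ would be congruent to $\mathbb R^n_+$. So there are $x,x'$ on distinct extreme rays with $\langle x,x'\rangle>0$. Both are boundary points, so there are nonzero $y,y'\in\mathcal K^*=\mathcal K$ with $\langle x,y\rangle=\langle x',y'\rangle=0$.

Fix $e\in\operatorname{int}\mathcal K$ and scale $x,y,x',y'$ to have inner product one with $e$. Then $x-y$ and $x'-y'$ lie in $e^\perp$. Choose a basis $b^1,\dots,b^{n-1}$ of $e^\perp$ such that
$$x-y,\ x'-y'\in\operatorname{span}\{b^1,b^2\}.\tag{5}$$
For $v\in\mathcal K\cap\mathbb S^{n-1}$ we have $\langle e,v\rangle>0$, so $v,b^1,\dots,b^{n-1}$ is a basis of $\mathbb R^n$. The Gram–Schmidt process turns it into an orthonormal basis $v,z^1(v),\dots,z^{n-1}(v)$ that depends continuously on $v$. On $\mathcal M(\mathcal K)$ define the continuous functions
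$$p_i(v,M):=1-\langle Mz^i(v),z^i(v)\rangle\ge0.$$

We claim that $p_1+p_2$ never vanishes. Suppose that it vanishes at $(v,M)$, where $M=\sum_ju^j(u^j)^\top$ with $u^j\in\mathcal K$. Since $I-M\succeq0$, the matrix $M$ fixes $z^1(v)$ and $z^2(v)$. It also fixes $v$, and hence both vectors in (5). As $\langle My,x\rangle\ge0$, we obtain
$$\|x\|^2=\langle x-y,x\rangle=\langle M(x-y),x\rangle\le\langle Mx,x\rangle.$$
Therefore $Mx=x$, and in the same way $Mx'=x'$. That is,
$$x=\sum_j\langle u^j,x\rangle u^j,\qquad x'=\sum_j\langle u^j,x'\rangle u^j,$$
and all the terms lie in $\mathcal K$. Since $x$ is extreme, some $u^j$ is a positive multiple of $x$. For this index $\langle u^j,x'\rangle>0$, so the extremality of $x'$ makes $u^j$ a positive multiple of $x'$ as well. The two rays are distinct, and this contradiction proves the claim.

By compactness, $p_1+p_2\ge\eta$ on $\mathcal M(\mathcal K)$ for some $\eta\in(0,1]$. Given a shape as in the statement, put $B(v)=\sum_ia_iz^i(v)z^i(v)^\top$. For $(v,M)\in\mathcal M(\mathcal K)$,
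$$\operatorname{tr}(B(v)M)=\sum_ia_i(1-p_i)\le\sum_ia_i-a_2(p_1+p_2)\le1.$$
Theorem 2 now gives $a\in\Sigma(\mathcal K)$. $\square$

**Corollary 4.** *Let $n\ge4$. A self-dual cone $\mathcal K\subset\mathbb R^n$ is congruent to $\mathbb R^n_+$ if and only if every list realizable on $\mathcal K$ satisfies (2).*

*Proof.* One direction follows from Theorem 3. If $\mathcal K$ is not congruent to the orthant, take $\eta$ from Theorem 4 and put $t=1/(2-\eta)>1/2$. Then $2t=1+\eta t$, so the list $(-1,0,\dots,0,t,t)$ is realizable on $\mathcal K$. It violates (2). $\square$

The restriction $n\ge4$ is needed. For $n=3$, condition (2) coincides with the condition of Proposition 1, so all self-dual cones in $\mathbb R^3$ admit the same lists.

### 4.2 Spectra on products of Lorentz cones

Let $\mathcal L^{k+1}=\{(t,z)\in\mathbb R\times\mathbb R^k:\|z\|\le t\}$, with $\mathcal L^1=\mathbb R_+$. *In this section*
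$$\mathcal K=\mathcal L^{d_1+1}\times\dots\times\mathcal L^{d_r+1},\qquad d=d_1+\dots+d_r,\qquad n=r+d,$$
*where $d_j\ge0$.* We order the coordinates as $(t,z)\in\mathbb R^r\times\mathbb R^d$. For a $d\times d$ matrix $N$, let $N_{jj}$ be its $j$-th diagonal block, of order $d_j$. An empty block has norm and trace zero. Define
$$\omega(a):=\min\Big\{\sum_{j=1}^r\|N_{jj}\|:\ N\text{ is symmetric with eigenvalues }a_1,\dots,a_d\Big\}.$$

**Theorem 5.** *A shape $a$ belongs to $\Sigma(\mathcal K)$ if and only if*
$$\omega(a)+a_{d+1}+\dots+a_{n-1}\le1.\tag{6}$$

*Proof.* Let $\mathcal E(v,B)\supset\mathcal K$ have shape $a$. The matrix $Q=(q_{ij})=B-vv^\top$ has eigenvalues $a_1,\dots,a_{n-1},-1$, and its quadratic form is nonpositive on $\mathcal K$. Let $Z$ be its principal submatrix on $\mathbb R^d$. By Cauchy's interlacing theorem, the $i$-th largest eigenvalue of $Z$ is at most $a_i$. Raising these eigenvalues, we find $P\succeq0$ such that $N=Z+P$ has eigenvalues $a_1,\dots,a_d$.

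If $z$ is a unit vector supported in the $j$-th block, then $(e^j,\pm z)\in\mathcal K$. Averaging over the two signs gives $q_{jj}+\langle Zz,z\rangle\le0$. Since $N\succeq0$, it follows that
$$\|N_{jj}\|\le-q_{jj}+\operatorname{tr}P_{jj}.$$
This also holds when $d_j=0$, because $(e^j,0)\in\mathcal K$. Summing over $j$ yields
$$\omega(a)\le-\sum_{j=1}^rq_{jj}+\operatorname{tr}N-\operatorname{tr}Z=\operatorname{tr}N-\operatorname{tr}Q=1-\sum_{i>d}a_i.$$

Conversely, assume (6). Let $N$ attain $\omega(a)$ and put $s_j=\|N_{jj}\|$. Let $w=-e^1\in\mathbb R^r$, and take a symmetric $r\times r$ matrix $R$ with $Rw=0$ and with eigenvalues $a_{d+1},\dots,a_{n-1}$ on $w^\perp$. Put $R(v)=H_{v,w}RH_{v,w}$. By (6), the matrices $R(v)+\operatorname{diag}(s_1,\dots,s_r)$ have trace at most one. Theorem 2, applied to $\mathbb R^r_+$, gives a unit vector $v\in\mathbb R^r_+$ such that
$$\langle R(v)e^j,e^j\rangle+s_j\le v_j^2,\qquad j=1,\dots,r.$$

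Put $\bar v=(v,0)$ and $B=R(v)\oplus N$. Then $\mathcal E(\bar v,B)$ is an elliptic cone of shape $a$. If $x=(e^j,z)$, where $z$ is supported in the $j$-th block and $\|z\|\le1$, then $\langle Bx,x\rangle^{1/2}\le v_j=\langle\bar v,x\rangle$. These vectors generate $\mathcal K$, so $\mathcal K\subset\mathcal E(\bar v,B)$. $\square$

With one or two Lorentz factors the answer is explicit.

**Corollary 5.** *Let $m\ge0$.*

(a) *If $n-m\ge2$, a list is realizable on $\mathbb R^m_+\times\mathcal L^{n-m}$ if and only if*
$$\lambda_1+\dots+\lambda_{m+1}+\lambda_n\le(m+2)\lambda_2.$$

(b) *If $d_1\ge d_2\ge1$, a list is realizable on $\mathbb R^m_+\times\mathcal L^{d_1+1}\times\mathcal L^{d_2+1}$ if and only if*
$$\lambda_1+\dots+\lambda_{m+2}+\lambda_{m+2+i}+\lambda_{n+1-i}\le(m+4)\lambda_2,\qquad i=1,\dots,d_2.$$

*Proof.* Both conditions force $\lambda_1<\lambda_2$. By Lemma 2 and Theorem 5, it suffices to compute $\omega$ and substitute $a=a(\lambda)$ in (6). In case (a) there is one nonempty block, so $\omega(a)=a_1$. In case (b) we show that $\omega(a)$ equals
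$$\kappa:=\max_{1\le i\le d_2}(a_i+a_{d+1-i}).$$

Let $N$ have eigenvalues $a_1,\dots,a_d$, and put $s=\|N_{11}\|$ and $t=\|N_{22}\|$. Replacing the diagonal blocks of $N$ by $sI$ and $tI$ gives a matrix $N'\succeq N$. If $\sigma_1,\dots,\sigma_{d_2}$ are the singular values of the off-diagonal block, the eigenvalues of $N'$ are
$$\frac{s+t}2\pm\sqrt{\frac{(s-t)^2}4+\sigma_i^2},\qquad i=1,\dots,d_2,$$
together with $d_1-d_2$ copies of $s$. For $i\le d_2$, the $i$-th largest and the $i$-th smallest of them add up to $s+t$. Monotonicity of eigenvalues gives $\kappa\le s+t$.

For the reverse inequality put $t=a_{d_1+1}$. For $i\le d_2$ we have $a_{d+1-i}\le t\le a_i$. So there is a symmetric $2\times2$ matrix with eigenvalues $a_i,a_{d+1-i}$ and diagonal $(a_i+a_{d+1-i}-t,\ t)$. Place it on the $i$-th coordinates of the two blocks. On the remaining diagonal positions put $a_{d_2+1},\dots,a_{d_1}$, each of which is at most $a_{d_2}\le\kappa-t$. The resulting matrix $N$ has the required eigenvalues, and it satisfies $N_{22}=tI$ and $\|N_{11}\|\le\kappa-t$. $\square$

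For $m=0$, part (a) shows that the Lorentz cone attains the bound of Proposition 1. Thus, among self-dual cones, the orthant admits the fewest lists and the Lorentz cone admits the most.

**Example 1.** For $n\ge4$, the list $(-1,0,\dots,0,t,t)$ is realizable on all proper subdual cones exactly when $0\le t\le1/2$, whereas (1) requires $t\le1/(n(n-2))$.

**Example 2.** Let $t\ge0$. The list $(-1,0,0,t,t,t)$ is realizable on $\mathbb R^6_+$ exactly when $t\le1/3$, on $\mathcal L^3\times\mathcal L^3$ exactly when $t\le1/2$, and on $\mathcal L^6$ exactly when $t\le1$.

### 4.3 Spectra on the positive semidefinite cone

*In this section $\mathcal K$ is the self-dual cone of real positive semidefinite $m\times m$ matrices, $m\ge2$, with the trace inner product, so that $n=m(m+1)/2$.*

We need Chevet's inequality with the constant of Gordon [8]. Let $G\in\mathbb R^{p\times p}$ and $g\in\mathbb R^p$ have independent standard normal entries. If $D\succeq0$ and $S\subset\mathbb R^p$ is a compact set of vectors of norm $\rho$, then
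$$\mathbb E\max_{x\in S}\|DGx\|\le\|D\|\,\mathbb E\max_{x\in S}\langle g,x\rangle+\rho\sqrt{\operatorname{tr}D^2}.\tag{7}$$
In particular, $\mathbb E\|G\|\le2\sqrt p$. The passage from Gaussian to orthogonal matrices in the next proof is a standard argument of Marcus and Pisier [9].

**Theorem 6.** *For a shape $a$, put*
$$\theta(a):=\max\Big\{a_1,\ \frac2{m+2}\sum_ia_i\Big\}.$$
*If $a\in\Sigma(\mathcal K)$, then $\theta(a)\le1$. If $\theta(a)\le1/37$, then $a\in\Sigma(\mathcal K)$.*

*Proof.* Let $\mathcal E(v,B)\supset\mathcal K$ have shape $a$, and let $u=\xi\xi^\top$, where $\xi$ is a standard normal vector in $\mathbb R^m$. For a symmetric matrix $Y$ with $\operatorname{tr}Y^2=1$,
$$\mathbb E\langle u,Y\rangle^2=2+(\operatorname{tr}Y)^2\in[2,m+2].$$
Hence $2\operatorname{tr}B\le\mathbb E\langle Bu,u\rangle\le\mathbb E\langle v,u\rangle^2\le m+2$. Together with Proposition 1, this gives $\theta(a)\le1$.

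For the second assertion, let $e=I/\sqrt m$ and identify $e^\perp$ with $\mathbb R^p$, where $p=(m-1)(m+2)/2\ge m^2/2$. The cone $\mathcal K$ is generated by $e+S$, where
$$S=\{\sqrt m\,(\xi\xi^\top-I/m):\|\xi\|=1\}\subset e^\perp.$$
The elements of $S$ have norm $\sqrt{m-1}$. Put $D=\operatorname{diag}(\sqrt{a_1},\dots,\sqrt{a_p})$ and define the seminorm $f(U)=\max_{x\in S}\|DUx\|$ on $\mathbb R^{p\times p}$. It suffices to find an orthogonal $U$ with $f(U)\le1$, since then $\mathcal K\subset\mathcal E(e,\,0\oplus U^\top D^2U)$.

We may realize $g$ as the orthogonal projection onto $e^\perp$ of an $m\times m$ matrix $X$ with independent standard normal entries. As $\mathbb E\operatorname{tr}X=0$,
$$\mathbb E\max_{x\in S}\langle g,x\rangle\le\sqrt m\,\mathbb E\|X\|\le2m\le2\sqrt{2p}.$$
Moreover, $(m-1)\sum_ia_i\le p\,\theta(a)$. So (7) gives
$$\mathbb Ef(G)\le(1+2\sqrt2)\sqrt{p\,\theta(a)}.$$

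In the polar decomposition $G=U|G|$, the orthogonal factor is independent of $|G|$, and $\mathbb E|G|=\alpha I$ for some $\alpha>0$. Jensen's inequality gives $\alpha\,\mathbb Ef(U)\le\mathbb Ef(G)$. We have $\mathbb E\operatorname{tr}|G|^2=p^2$ and $\mathbb E\operatorname{tr}|G|^4=p^2(2p+1)$, so Hölder's inequality yields
$$p^2\le(p\alpha)^{2/3}\big(p^2(2p+1)\big)^{1/3}.$$
Thus $\alpha^2\ge p^2/(2p+1)\ge2p/5$, and
$$\mathbb Ef(U)\le(1+2\sqrt2)\sqrt{5\theta(a)/2}\le\sqrt{37\,\theta(a)}\le1.$$
Hence $f(U)\le1$ for some orthogonal $U$. $\square$

By Lemma 2, a list with $\lambda_1<\lambda_2$ is therefore realizable on the positive semidefinite cone if $\theta(a(\lambda))\le1/37$, and only if $\theta(a(\lambda))\le1$.

## 5 Final remarks

On a self-dual cone, a list is always realizable when $\lambda_2$ is at least its mean, and never when $\lambda_2$ is below the midpoint of $[\lambda_1,\lambda_n]$. Between these bounds the answer depends on the cone. For a single Lorentz cone it can also be read off from the classical description of the quadratic forms that are nonnegative on that cone [7].

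Two questions remain open. First, Theorem 6 leaves a factor of $37$, and we do not know the exact set of lists for the positive semidefinite cone when $m\ge3$. Second, the reflection in Theorem 3 comes from the KKM lemma, and we do not know whether it can be approximated in polynomial time for a cone given by finitely many generators.

## References

Results from [4] and [5] are numbered as in their arXiv versions.

[1] E. Bombieri, A note on the large sieve, *Acta Arith.* 18 (1971), 401–404.

[2] B. V. Dekster, The Jung theorem for spherical and hyperbolic spaces, *Acta Math. Hungar.* 67 (1995), 315–331.

[3] K. Fan, A generalization of Tychonoff's fixed point theorem, *Math. Ann.* 142 (1961), 305–310.

[4] O. P. Ferreira, S. Z. Németh and L. Xiao, On the spherical quasi-convexity of quadratic functions, *Linear Algebra Appl.* 562 (2019), 205–222; arXiv:1804.02907.

[5] O. P. Ferreira, S. Z. Németh and L. Xiao, On the spherical quasi-convexity of quadratic functions on spherically subdual convex sets, *J. Optim. Theory Appl.* 187 (2020), 1–21; arXiv:1905.06891.

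[6] M. Fiedler, Eigenvalues of nonnegative symmetric matrices, *Linear Algebra Appl.* 9 (1974), 119–142.

[7] M. Fiedler, Positivity with respect to the round cone, *Mat. Časopis* 24 (1974), 155–159.

[8] Y. Gordon, Some inequalities for Gaussian processes and applications, *Israel J. Math.* 50 (1985), 265–289.

[9] M. B. Marcus and G. Pisier, *Random Fourier Series with Applications to Harmonic Analysis*, Ann. of Math. Stud. 101, Princeton University Press, 1981.

[10] H. R. Suleĭmanova, Stochastic matrices with real characteristic numbers, *Dokl. Akad. Nauk SSSR* 66 (1949), 343–345.
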